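\documentclass[twoside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Sharp conditions for a Picard--Mann extragradient method]
{Sharp Conditions for Weak Convergence of a Picard--Mann Extragradient
Method for Fixed Point Problems and Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karahan and \"{O}zdemir [arXiv:1403.3204] proposed a process of Picard--Mann
type for finding a fixed point of a nonexpansive mapping that solves a
variational inequality for an $\alpha$-inverse strongly monotone mapping in a
Hilbert space. They proved weak convergence when the weights $\alpha_n$ and the
step sizes $\lambda_n$ stay in compact subintervals of $(0,1)$ and
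$(0,2\alpha)$. We remove both restrictions. The conditions
$\sum\alpha_n(1-\alpha_n)=\infty$ and $\sum\lambda_n(2\alpha-\lambda_n)=\infty$
are shown to be necessary but not sufficient. Writing
$\lambda_n=2\alpha\sin^2\theta_n$, we prove that the process converges weakly to
a solution for all problems and all weights satisfying the first condition if
and only if the second condition holds and
$\sum(\theta_{n+1}-\theta_n)^2<\infty$. Applications to resolvents and to
strictly pseudocontractive mappings are given.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and
convex, $P_C$ is the metric projection onto $C$, and $I$ is the identity.

A mapping $T:C\to H$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$.
Its fixed point set is written $F(T)$. Given $\alpha>0$, a mapping $A:C\to H$ is
$\alpha$-inverse strongly monotone if
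\begin{equation*}
\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.
\end{equation*}
The variational inequality $VI(C,A)$ has the solution set
\begin{equation*}
\Omega=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.
\end{equation*}
For such an $A$ and a nonexpansive $T:C\to C$, we seek a point of
$F=F(T)\cap\Omega$, which is assumed nonempty.

Takahashi and Toyoda \cite{tato} treated this problem by the iteration
\begin{equation}
x_{n+1}=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n \label{TT}
\end{equation}
and obtained weak convergence to a point of $F$ under the hypotheses
\begin{equation}
\{\lambda_n\}\subset[a,b]\subset(0,2\alpha),\qquad
\{\alpha_n\}\subset[c,d]\subset(0,1). \label{box}
\end{equation}
Versions for monotone Lipschitz mappings and for countable families of
nonexpansive mappings appear in \cite{nata} and \cite{plku}. Karahan and
\"{O}zdemir \cite{kaoz} combined (\ref{TT}) with the Picard--Mann process of Khan
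\cite{khan} and Sahu \cite{sahu}, arriving at
\begin{equation}
\left\{
\begin{array}{l}
x_0\in C,\\
y_n=\alpha_nx_n+(1-\alpha_n)TP_C(I-\lambda_nA)x_n,\\
x_{n+1}=TP_C(I-\lambda_nA)y_n,\quad\forall n\ge0.
\end{array}
\right. \label{Z}
\end{equation}
Their main theorem says that, under (\ref{box}), this sequence converges weakly
to $p=\lim_nP_Fx_n$.

For the Mann iteration of a single nonexpansive mapping, it has been known since
Groetsch \cite{groe} and Reich \cite{reich} that
$\sum\alpha_n(1-\alpha_n)=\infty$ is enough. The usual proof rests on the
monotonicity of the residual, which is lost when the mapping varies with $n$.
One remedy is to regard the variation as an absolutely summable error in a
stationary iteration; see Liang, Fadili and Peyr\'{e} \cite[Section 6]{lfp} and
Ouyang \cite{ouy}. Another is to require summable differences between consecutive
mappings, as in Aoyama, Kimura, Takahashi and Toyoda \cite{aktt}. For the mappings
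in (\ref{Z}), this leads to the condition $\sum|\lambda_{n+1}-\lambda_n|<\infty$.
Combettes and Yamada \cite[Proposition 3.4]{coya} allow arbitrary sequences of
averaged mappings and reduce weak convergence to the question whether all weak
cluster points are solutions. Their application to forward--backward splitting
\cite[Proposition 4.4]{coya} keeps the step sizes in a compact subinterval of
$(0,2\alpha)$.

Here we study (\ref{Z}) for arbitrary $\{\alpha_n\}\subset[0,1]$ and
$\{\lambda_n\}\subset[0,2\alpha]$. Define $\theta_n\in[0,\pi/2]$ by
\begin{equation*}
\lambda_n=2\alpha\sin^2\theta_n,
\end{equation*}
write $[t]_+=\max\{t,0\}$, and consider the following conditions:
\begin{enumerate}
\item[(C1)] $\sum_n\alpha_n(1-\alpha_n)=\infty$;
\item[(C2)] $\sum_n\lambda_n(2\alpha-\lambda_n)=\infty$;
\item[(C3)] $\sum_{n\ge1}\big[(\theta_n-\theta_{n-1})^2-K\alpha_n(1-\alpha_n)\big]_+<\infty$
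for some $K\ge0$.
\end{enumerate}
Condition (C3) holds for all step sizes if $\{\alpha_n\}\subset[c,d]\subset(0,1)$.
It holds for all weights if
\begin{enumerate}
\item[(Q)] $\sum_n(\theta_{n+1}-\theta_n)^2<\infty$.
\end{enumerate}
Condition (Q) is strictly weaker than $\sum|\lambda_{n+1}-\lambda_n|<\infty$, and
it allows $\{\lambda_n\}$ to accumulate at both $0$ and $2\alpha$.

We prove that (C1)--(C3) imply the conclusion of \cite{kaoz}
(Theorem~\ref{T1}) and that (C1) and (C2) are necessary (Theorem~\ref{T2}). We
then show that for \emph{every} sequence of step sizes violating (Q) there are a
problem and weights satisfying (C1) for which (\ref{Z}) has no weak limit
(Theorem~\ref{T3}). This determines exactly the step sizes for which Groetsch's
condition (C1) suffices (Corollary~\ref{cor2}). To our knowledge, both the
sufficiency and the necessity of (Q) are new, even when
$\{\lambda_n\}\subset[a,b]\subset(0,2\alpha)$.

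\section{Preliminaries}

The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence,
and $\mathbb N=\{0,1,2,\dots\}$. The projection satisfies
\begin{equation}
\langle x-P_Cx,y-P_Cx\rangle\le0,\quad\forall x\in H,\ y\in C. \label{proj}
\end{equation}

Replacing $A$ by $2\alpha A$ and $\lambda_n$ by $\lambda_n/(2\alpha)$ changes
neither the process, nor $\Omega$, nor $\theta_n$. \emph{In this section and in
the proofs of Section~3 we therefore take $2\alpha=1$.} Then, for
$\lambda\in[0,1]$ and $x,y\in C$,
\begin{equation}
\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(1-\lambda)\|Ax-Ay\|^2.
\label{avg}
\end{equation}
Thus $G_\lambda=P_C(I-\lambda A)$ and $U_\lambda=TG_\lambda$ are nonexpansive, and
\begin{equation}
\|U_\lambda x-U_\mu x\|\le|\lambda-\mu|\,\|Ax\|. \label{lip}
\end{equation}
Since $\Omega=F(G_1)$ by (\ref{proj}), the set $F$ is closed and convex.

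The first three lemmas are known.

\begin{lemma}[Demiclosedness principle; see \cite{baco}]\label{demi}
Let $S:C\to H$ be nonexpansive. If $x_n\in C$, $x_n\rightharpoonup x$ and
$x_n-Sx_n\to0$, then $Sx=x$.
\end{lemma}

\begin{lemma}[\cite{tato}]\label{fejer}
Let $F\subset H$ be nonempty, closed and convex. If $\|x_{n+1}-z\|\le\|x_n-z\|$
for all $z\in F$ and all $n$, then $\{P_Fx_n\}$ converges strongly.
\end{lemma}

\begin{lemma}[Kirszbraun--Valentine theorem \cite{vale}]\label{kirsz}
A nonexpansive mapping from any subset of $H$ into $H$ has a nonexpansive
extension to $H$.
\end{lemma}

We also need two elementary facts.

\begin{lemma}\label{angle}
Let $\lambda=\sin^2\theta$ and $\mu=\sin^2\vartheta$ with
$\theta,\vartheta\in[0,\pi/2]$, and let $\omega=|\theta-\vartheta|$. Put
\begin{equation*}
g(\lambda,\mu)=\lambda(1-\mu)+\mu(1-\lambda),\qquad
h(\lambda,\mu)=\frac{(\lambda-\mu)^2}{g(\lambda,\mu)},
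\end{equation*}
with $h(\lambda,\lambda)=0$. Then
\begin{enumerate}
\item[(i)] $|\lambda-\mu|\le2\omega\sqrt{\lambda(1-\lambda)}+\omega^2\le\lambda+2\omega^2$;
\item[(ii)] $g(\lambda,\mu)\ge|\lambda-\mu|$ and
$g(\lambda,\mu)\ge\lambda(1-\lambda)+\mu(1-\mu)$;
\item[(iii)] $4\omega^2/\pi^2\le h(\lambda,\mu)\le|\lambda-\mu|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Taylor's formula for $\sin^2$ at $\theta$ and
$2\omega\sqrt\lambda\le\lambda+\omega^2$. For (ii), note that
$\lambda-\mu=\lambda(1-\mu)-\mu(1-\lambda)$ and
$g(\lambda,\mu)=\lambda(1-\lambda)+\mu(1-\mu)+(\lambda-\mu)^2$. The upper bound in
(iii) follows from (ii). For the lower bound, use $\sin\omega\ge2\omega/\pi$,
$|\lambda-\mu|=\sin\omega\,\sin(\theta+\vartheta)$ and
\begin{equation*}
\sin^2(\theta+\vartheta)=\big(\sqrt{\lambda(1-\mu)}+\sqrt{\mu(1-\lambda)}\big)^2
\ge g(\lambda,\mu).\qedhere
\end{equation*}
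\end{proof}

Below, $|E|$ is the Lebesgue measure of $E\subset\mathbb R$, and $\chi_E$ is its
indicator function.

\begin{lemma}\label{meas}
Let $\{s_k\}$ be a real sequence whose increments $s_{k+1}-s_k$ are positive and
nonincreasing, and let $D_k=[s_k,s_k+1]$. For a finite set $X\subset\mathbb N$,
put $D(X)=\bigcup_{k\in X}D_k$ and $\ell(X)=|D(X)|-|D(X+1)|$. Then, for all finite
$X,Y\subset\mathbb N$,
\begin{equation*}
|D(X)\cap D(Y)|-|D(X+1)\cap D(Y+1)|\le\min\{\ell(X),\ell(Y)\}.
\end{equation*}
In particular, $|D_k\cap D_l|\le|D_{k+1}\cap D_{l+1}|$.
\end{lemma}

\begin{proof}
Let $Z\subset\mathbb N$ be finite and $k\notin Z$. Let $a,b\in(0,\infty]$ be the
distances from $s_k$ to the nearest points of $\{s_l:l\in Z\}$ on its left and on
its right. Then
\begin{equation*}
|D_k\setminus D(Z)|=\big[\min\{1,a\}+\min\{1,b\}-1\big]_+.
\end{equation*}
Replacing $(k,Z)$ by $(k+1,Z+1)$ increases neither $a$ nor $b$. Adding the
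elements of $X\setminus Y$ to $Y$ one at a time, we obtain
$|D(X+1)\setminus D(Y+1)|\le|D(X)\setminus D(Y)|$. This gives the bound $\ell(X)$,
and the bound $\ell(Y)$ follows by symmetry.
\end{proof}

\section{Main results}

We first prove the convergence theorem and then turn to the necessity of its
hypotheses.

\begin{theorem}\label{T1}
Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $T:C\to C$ be
nonexpansive, and suppose that $F=F(T)\cap\Omega\ne\emptyset$. If
$\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset[0,2\alpha]$ satisfy
\textup{(C1)--(C3)}, then the sequence $\{x_n\}$ given by \textup{(\ref{Z})}
converges weakly to a point $p\in F$, and $p=\lim_{n\to\infty}P_Fx_n$.
\end{theorem}

\begin{proof}
The argument has four steps. Put
\begin{gather*}
t_n=G_{\lambda_n}x_n,\qquad u_n=G_{\lambda_n}y_n,\qquad r_n=\|x_n-Tt_n\|,\\
\beta_n=\alpha_n(1-\alpha_n),\qquad c_n=\lambda_n(1-\lambda_n),\qquad
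\omega_n=|\theta_n-\theta_{n-1}|.
\end{gather*}

\textbf{Step 1.} We derive the basic estimates. Let $z\in F$, and set $v=Az$,
$Bx=Ax-v$ and $f(x)=\langle v,x-z\rangle$. Since $z\in\Omega$, we have $f\ge0$ on
$C$. For $x\in C$ and $\lambda\in[0,1]$, let $w=x-\lambda Bx$ and
$u=G_\lambda x=P_C(w-\lambda v)$. Define $w',u'$ in the same way from
$x',\lambda'$. Adding the two corresponding instances of (\ref{proj}) gives
\begin{equation*}
\|u-u'\|^2\le\langle w-w',u-u'\rangle+(\lambda-\lambda')\big(f(u')-f(u)\big),
\end{equation*}
that is,
\begin{equation}
\|u-u'\|^2+\|(w-u)-(w'-u')\|^2\le\|w-w'\|^2+2(\lambda-\lambda')\big(f(u')-f(u)\big).
\label{two}
\end{equation}
Taking $x'=z$, $\lambda'=0$ and using (\ref{avg}), we get
\begin{equation*}
\|G_\lambda x-z\|^2\le\|x-z\|^2-\lambda(1-\lambda)\|Bx\|^2
-\|x-\lambda Bx-G_\lambda x\|^2-2\lambda f(G_\lambda x).
\end{equation*}
Apply this to $x_n$ and to $y_n$. Since $\|x_{n+1}-z\|\le\|u_n-z\|$ and
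\begin{equation*}
\|y_n-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|t_n-z\|^2-\beta_nr_n^2,
\end{equation*}
we find that $\|x_{n+1}-z\|^2\le\|x_n-z\|^2-d_n$, where
\begin{align*}
d_n={}&\beta_nr_n^2+2(1-\alpha_n)\lambda_nf(t_n)+c_n\|By_n\|^2\\
&+\|y_n-\lambda_nBy_n-u_n\|^2+2\lambda_nf(u_n).
\end{align*}
All five terms are nonnegative. Hence $\{\|x_n-z\|\}$ is nonincreasing for every
$z\in F$, the sequences $\{x_n\},\{y_n\},\{t_n\},\{u_n\}$ and their images under
the Lipschitz mapping $A$ are bounded, and
\begin{equation}
\sum_nd_n<\infty. \label{sum}
\end{equation}
From now on $z$ is fixed.

\textbf{Step 2.} We show that $r_n\to0$. First,
\begin{equation}
\|x_n-y_n\|=(1-\alpha_n)r_n,\qquad
\|y_n-x_{n+1}\|\le\|y_n-Tt_n\|+\|x_n-y_n\|=r_n. \label{res}
\end{equation}
Let $n\ge1$ and $\Delta_n=|\lambda_n-\lambda_{n-1}|$. Use (\ref{two}) with
$(x,\lambda)=(y_{n-1},\lambda_{n-1})$ and $(x',\lambda')=(x_n,\lambda_n)$. As
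$I-\lambda_nB$ is nonexpansive, (\ref{res}) gives
$\|w-w'\|\le r_{n-1}+\Delta_n\|By_{n-1}\|$. Also
$r_n=\|Tu_{n-1}-Tt_n\|\le\|u_{n-1}-t_n\|$. By boundedness, there is a constant
$M_1$ such that
\begin{equation}
r_n^2\le r_{n-1}^2+M_1\Delta_n\big(\|By_{n-1}\|+f(u_{n-1})+f(t_n)\big). \label{rec}
\end{equation}
Lemma~\ref{angle}(i) yields
\begin{align*}
\Delta_n\|By_{n-1}\|&\le c_{n-1}\|By_{n-1}\|^2+\omega_n^2\big(1+\|By_{n-1}\|\big),\\
\Delta_nf(u_{n-1})&\le\lambda_{n-1}f(u_{n-1})+2\omega_n^2f(u_{n-1}),\\
\Delta_nf(t_n)&\le\lambda_nf(t_n)+2\omega_n^2f(t_n).
\end{align*}
Moreover, $f(t_n)\le f(u_n)+\|v\|(1-\alpha_n)r_n$ by (\ref{res}), and so
\begin{equation*}
\lambda_nf(t_n)\le(1-\alpha_n)\lambda_nf(t_n)+\lambda_nf(u_n)+\|v\|\beta_nr_n
\le d_n+\|v\|\beta_nr_n.
\end{equation*}
Substituting in (\ref{rec}), we obtain
$r_n^2\le r_{n-1}^2+M_2(d_{n-1}+d_n+\omega_n^2+\beta_n)$ for some $M_2$. By
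(\ref{sum}) and (C3), there are a constant $M$ and a summable sequence
$\varepsilon_n\ge0$ with
\begin{equation*}
r_n^2\le r_{n-1}^2+M\beta_n+\varepsilon_n.
\end{equation*}
We conclude by a familiar argument (compare \cite{ais}). From (C1) and
(\ref{sum}), $\liminf_nr_n=0$. Fix $\delta>0$. For large $n$, let $m(n)$ be the
largest $m\le n$ with $r_m^2<\delta$. Then $m(n)\to\infty$ and
\begin{equation*}
r_n^2\le\delta+\sum_{k>m(n)}\big(M\delta^{-1}\beta_kr_k^2+\varepsilon_k\big).
\end{equation*}
The last sum is a tail of a convergent series. As $\delta$ is arbitrary,
$r_n\to0$. By (\ref{res}),
\begin{equation}
x_n-y_n\to0,\qquad x_{n+1}-x_n\to0. \label{reg}
\end{equation}

\textbf{Step 3.} We find an infinite set $J\subset\mathbb N$ and a point $p\in F$
such that
\begin{equation}
\sum_{n\notin J}c_n<\infty\qquad\text{and}\qquad
x_n\rightharpoonup p\ \text{ along }J. \label{J}
\end{equation}
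Let $\Phi_n=\|By_n\|^2+f(u_n)$. Since $c_n\le\lambda_n$, (\ref{sum}) gives
$\sum c_n\Phi_n<\infty$. Choose positive numbers $\delta_n\to0$ with
$\sum c_n\Phi_n/\delta_n<\infty$, and let $J=\{n:\Phi_n\le\delta_n\}$. Then
$\sum_{n\notin J}c_n<\infty$, so $J$ is infinite by (C2).

Along $J$ we have $By_n\to0$ and $f(u_n)\to0$. By (\ref{sum}) and (\ref{reg}),
also $y_n-u_n\to0$ and $u_n-Tu_n=u_n-x_{n+1}\to0$ along $J$. Let $p$ be a weak
cluster point of $\{x_n\}_{n\in J}$. Then $f(p)=0$, and Lemma~\ref{demi}, applied
to $T$ and to $I-B$, gives $Tp=p$ and $Bp=0$. Thus
$\langle Ap,y-p\rangle=f(y)\ge0$ for all $y\in C$, and $p\in F$.

Suppose that $n_k,m_k\to\infty$, $x_{n_k}\rightharpoonup q$ and
$x_{m_k}\rightharpoonup p$. Since $\|x_n-p\|$ converges, expanding
$\|(x_n-p)+(p-q)\|^2$ gives
\begin{equation}
\|x_{m_k}-q\|^2-\|x_{n_k}-q\|^2\to2\|p-q\|^2. \label{opial}
\end{equation}
If $q\in F$, the left side tends to $0$, so $q=p$. Hence $\{x_n\}_{n\in J}$ has
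only one weak cluster point, and (\ref{J}) follows.

\textbf{Step 4.} We show that the whole sequence converges weakly to $p$. The
comparison of subsequences used here is in the spirit of the work of Dye and Reich
\cite{dyre} on unrestricted products. Let $i_n\in\{0,1\}$ be an endpoint nearest
to $\lambda_n$, so that $|\lambda_n-i_n|\le2c_n$. By (\ref{lip}), (\ref{J}) and
Step~2,
\begin{equation}
x_n-U_{i_n}x_n\to0\quad\text{as }n\to\infty,\ n\notin J. \label{off}
\end{equation}
If $U_{i_n}q=q$, then (\ref{lip}) also gives
$\|x_{n+1}-q\|\le\|x_n-q\|+4c_n\|Aq\|$. Summing this inequality and using
(\ref{J}) and (\ref{opial}), we obtain the following statement.

\begin{enumerate}
\item[($*$)] Let $m_k\ge n_k\to\infty$, $x_{n_k}\rightharpoonup q$ and
$x_{m_k}\rightharpoonup p$. If $n\notin J$ and $U_{i_n}q=q$ whenever
$n_k\le n<m_k$, then $q=p$.
\end{enumerate}

Let $J'=\{n\ge1:n-1\notin J,\ n\notin J,\ i_{n-1}\ne i_n\}$. If a subsequence
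$\{x_{n_k}\}$ with $n_k\in J'$ converges weakly to $q$, then $U_0q=U_1q=q$ by
(\ref{reg}), (\ref{off}) and Lemma~\ref{demi}. Applying ($*$) with $m_k$ the
first element of $J$ after $n_k$, we get $q=p$. Thus $x_n\rightharpoonup p$ along
$J\cup J'$.

Now let a subsequence $\{x_{n_k}\}$ with $n_k\notin J\cup J'$ converge weakly to
$q$. We may assume that $i_{n_k}=i$ is constant. Then $U_iq=q$ by (\ref{off}) and
Lemma~\ref{demi}. Let $m_k$ be the first element of $J\cup J'$ after $n_k$. For
$n_k\le n<m_k$ we have $n\notin J$ and $i_n=i$, so ($*$) again gives $q=p$. Hence
$x_n\rightharpoonup p$.

By Lemma~\ref{fejer}, $P_Fx_n\to p'$ for some $p'$. Passing to the limit in
$\langle x_n-P_Fx_n,p-P_Fx_n\rangle\le0$ gives $p=p'$.
\end{proof}

For a fixed $\alpha>0$, call a pair of sequences $\{\alpha_n\}\subset[0,1]$,
$\{\lambda_n\}\subset[0,2\alpha]$ \emph{admissible} if (\ref{Z}) converges weakly
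to a point of $F$ for all $H,C,A,T$ as in Theorem~\ref{T1} and all $x_0\in C$.

\begin{theorem}\label{T2}
Every admissible pair satisfies \textup{(C1)} and \textup{(C2)}.
\end{theorem}

\begin{proof}
Let $H=C=\mathbb C$, viewed as a real Hilbert space, and let $x_0=1$. We keep the
notation $\beta_n,c_n$; these numbers lie in $[0,1/4]$.

For $A=0$ and $Tx=\mathrm ix$, we have $F=\{0\}$ and
$|x_{n+1}|^2=(1-2\beta_n)|x_n|^2$. So $x_n\to0$ forces (C1).

For $Ax=(1-\mathrm i)x$, which is $\frac12$-inverse strongly monotone, and
$Tx=|x|$, we have $F=\{0\}$ and $U_{\lambda_n}x=\sqrt{1-2c_n}\,|x|$. Hence
$x_{n+1}\ge(1-2c_n)x_n>0$, and $x_n\to0$ forces (C2).
\end{proof}

The next construction prescribes an orbit and then obtains $T$ from
Lemma~\ref{kirsz}, a method used by Genel and Lindenstrauss \cite{geli}. A slowly
moving weakly null sequence occurs in their example and in that of Hundal
\cite{hund}, and it occurs in ours too. Those examples converge weakly but not
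strongly, whereas here weak convergence itself fails.

\begin{theorem}\label{T3}
Let $\{\lambda_n\}\subset[0,2\alpha]$ violate \textup{(Q)}. Then there are a
separable Hilbert space $H=C$, a bounded linear $\alpha$-inverse strongly monotone
mapping $A$, a nonexpansive mapping $T$ with $T0=0$, a point $x_0$, and weights
$\{\alpha_n\}\subset(0,1)$ with $\alpha_n=1/2$ for infinitely many $n$, such that
the sequence given by \textup{(\ref{Z})} does not converge weakly.
\end{theorem}

\begin{proof}
If $\alpha_n=1$, then $x_{n+1}=U_{\lambda_n}x_n$, and if $\alpha_n=0$, then
$x_{n+1}=U_{\lambda_n}^2x_n$. We first use only these two weights and perturb them
at the end. Steps 2--4 produce a sequence with no weak limit whose inner products
are almost nondecreasing under a shift of the indices. Steps 5 and 6 compensate
for the decreases by small rotations, which act through the differences between
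step sizes.

\textbf{Step 1.} We choose which step sizes are used twice. Given
$\bar\alpha_n\in\{0,1\}$, define
\begin{equation*}
k(0)=0,\quad k(n+1)=k(n)+2-\bar\alpha_n,\quad
\mu_k=\lambda_n\ \text{ for }k(n)\le k<k(n+1),
\end{equation*}
and let $h_{kl}=h(\mu_k,\mu_l)$. We claim that $\{\bar\alpha_n\}$ can be chosen so
that
\begin{equation}
\sum_kh_{k,k+d}=\infty\quad\text{for every }d\ge1. \label{lags}
\end{equation}
It suffices to extend any finite initial choice so that finitely many new terms
add at least $1$ to the series for a prescribed $d$. We can then run through a
list in which each $d$ occurs infinitely often.

If $\sum_n(\theta_{n+d}-\theta_n)^2=\infty$, take $\bar\alpha_n=1$ for long enough
and use Lemma~\ref{angle}(iii). Otherwise, since (Q) fails, we have $d\ge2$ and
$\sum_n(\theta_{n+d-1}-\theta_n)^2=\infty$. This series diverges along some
residue class modulo $d$. On a long stretch, take $\bar\alpha_n=0$ for $n$ in that
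class and $\bar\alpha_n=1$ for the other $n$. For $n$ in the class with
$n,\dots,n+d-1$ in the stretch, $k(n+d-1)=k(n)+d$, so Lemma~\ref{angle}(iii)
applies again. This proves (\ref{lags}).

\textbf{Step 2.} We construct an auxiliary sequence $\{z_k\}$. We divide
$\mathbb N$ into consecutive finite intervals $\Lambda_1,\Lambda_2,\dots$, called
\emph{blocks}, and group the blocks into \emph{stages} $[n_j,n_{j+1})$, $j\ge0$.
At the same time we define numbers $\gamma_k>0$ and $\rho_k\ge0$. Start with
$n_0=0$, $\Gamma_0=1/2$ and $(\gamma_0,\rho_0)=(\Gamma_0,0)$.

Given $n_j$ and $\Gamma_j$, choose $\Gamma_{j+1}\in(0,\Gamma_j)$, an integer
$L_j$, and $\eta_j$ with
\begin{equation}
(n_j+1)\Gamma_{j+1}\le2^{-j},\qquad L_j\ge n_j+1+\frac1{\Gamma_{j+1}},\qquad
\eta_j=\frac{2^{-j}}{6L_j^2}. \label{par}
\end{equation}
Divide each of the three segments of the path
\begin{equation*}
(\Gamma_j,0)\longrightarrow(\Gamma_{j+1},0)\longrightarrow
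\big(\Gamma_{j+1},\sqrt{2-2^{-j}}\big)\longrightarrow(\Gamma_{j+1},0)
\end{equation*}
into finitely many moves of positive length at most $\eta_j$. Stage $j$ has one
block for each move, in order. Such a block $\Lambda_i$ is formed as follows.

It begins with a \emph{window} $[\tau-L_j,\tau+L_j)$ of $2L_j$ integers, whose
\emph{center} is $\tau$. Next, for each pair $k<l$ in the window in turn, we
select a finite set $\mathcal P_{kl}$ of mutually disjoint pairs $(a,b)$ with
$b-a=l-k$, lying to the right of all integers used so far, such that
\begin{equation}
V_{kl}:=\sum_{(a,b)\in\mathcal P_{kl}}h_{ab}\ge2^i. \label{V}
\end{equation}
This is possible because the series (\ref{lags}) with $d=l-k$ diverges along some
residue class modulo $d+1$. The block ends with the last integer used. No integer
belongs to two selected pairs. We put $\epsilon_i=2^{-j}$.

At each center, $(\gamma_k,\rho_k)$ is obtained from $(\gamma_{k-1},\rho_{k-1})$
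by the move belonging to that block. At every other $k\ge1$ it is unchanged. The
first integer after the last block of stage $j$ is $n_{j+1}$.

The sequences $\{\gamma_k\}$ and $\{\epsilon_i\}$ are nonincreasing and tend to
$0$. The first center of stage $j$ is $n_j+L_j$, and its centers are at least
$2L_j$ apart. For $j\ge1$,
\begin{equation}
\gamma_k=\Gamma_j\quad\text{if }n_j-L_{j-1}\le k<n_j+L_j. \label{flat}
\end{equation}
Let $s_0=0$ and $s_{k+1}=s_k+\gamma_k$, and adopt the notation of
Lemma~\ref{meas}. For $k$ in stage $j$, put
\begin{equation*}
X_k=\{k-n_0,\dots,k-n_j\},\qquad E_k=D(X_k),\qquad
z_k=(\chi_{E_k},\rho_k\chi_{D_k}).
\end{equation*}
Thus $z_k\in H_1:=L^2(\mathbb R)\oplus L^2(\mathbb R)$, $X_k+1\subset X_{k+1}$, and
\begin{equation}
|E_k|=1+\sum_{t=1}^j\min\{1,\,s_{k-n_{t-1}}-s_{k-n_t}\}. \label{size}
\end{equation}

\textbf{Step 3.} Let $q=(\chi_{[0,1]},0)$, and let $m_j$ be the center in stage
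$j$ at which $\rho_k$ reaches $\sqrt{2-2^{-j}}$. We show that
\begin{enumerate}
\item[(a)] $\|z_k\|^2\le3$ for all $k$;
\item[(b)] $\langle z_k,q\rangle\ge1/2$ for $k\in\{n_j,n_j+1\}$;
\item[(c)] $\langle z_k,q\rangle=0$, $\|z_k\|^2\ge3-2^{-j}$ and
$\|z_{k+1}-z_k\|^2\le6\cdot2^{-j}$ for $k\in\{m_j,m_j+1\}$.
\end{enumerate}
Let $k$ be in stage $j$. If $j\ge1$, then by (\ref{par}) and (\ref{flat}) the
terms with $t<j$ in (\ref{size}) have sum at most $n_{j-1}\Gamma_j\le1$. So
$|E_k|\le3$ in every stage, which gives (a) when $\rho_k=0$. If $\rho_k>0$, then
$\gamma_m=\Gamma_{j+1}$ for $k-n_j\le m\le k$. Hence
$|E_k|\le1+n_j\Gamma_{j+1}\le1+2^{-j}$, and (a) follows from
$\rho_k^2\le2-2^{-j}$.

Part (b) holds because $E_{n_j}\supset D_0=[0,1]$ and
$E_{n_j+1}\supset D_1=[\frac12,\frac32]$.

For $k\in\{m_j,m_j+1\}$, we have $\min E_k=s_{k-n_j}\ge L_j\Gamma_{j+1}\ge1$,
$|E_k|\ge1$ and $\rho_k^2=\rho_{k+1}^2=2-2^{-j}$. This gives the first two
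assertions of (c). Also $X_{k+1}=X_k+1$, and the symmetric difference of $D_m$ and
$D_{m+1}$ has measure $2\gamma_m$. Since $j\le n_j$,
\begin{equation*}
\|z_{k+1}-z_k\|^2\le\big(2(j+1)+4\big)\Gamma_{j+1}\le6\cdot2^{-j}.
\end{equation*}

\textbf{Step 4.} For $k<l$, define the \emph{defect}
\begin{equation*}
\delta_{kl}=\big[\langle z_k,z_l\rangle-\langle z_{k+1},z_{l+1}\rangle\big]_+.
\end{equation*}
We show that $\delta_{kl}=0$ unless $k$ and $l$ lie in the same window, and that
\begin{equation}
\sum_{k,l\in\Lambda_i,\ k<l}\delta_{kl}\le\epsilon_i. \label{def}
\end{equation}

First we bound $\ell(X_k)$ for $k$ in stage $j$. It is zero if $j=0$, so let
$j\ge1$. Replacing $X_k$ by $X_k+1$ lowers the $t$-th difference in (\ref{size})
by $\gamma_{k-n_t}-\gamma_{k-n_{t-1}}$. If $k<n_j+L_j$, the terms with $t<j$ are
unchanged by (\ref{flat}). The term with $t=j$ equals $1$ both before and after
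the shift, because $(n_j-n_{j-1})\Gamma_j\ge L_{j-1}\Gamma_j\ge1$. So
$\ell(X_k)=0$. If $k\ge n_j+L_j$, then $[k-n_j,k]$ lies in stage $j$ and contains
at most one center, and telescoping gives
$\ell(X_k)\le\gamma_{k-n_j}-\gamma_k$. Consequently $\ell(X_k)\le\eta_j$, and
$\ell(X_k)=0$ unless $\tau\le k<\tau+n_j$ for a center $\tau$ of stage $j$.

By Lemma~\ref{meas}, the decrease in the first component satisfies
\begin{equation*}
|E_k\cap E_l|-|E_{k+1}\cap E_{l+1}|\le\min\{\ell(X_l),|E_k\cap E_l|\}.
\end{equation*}
If it is positive, then $\tau\le l<\tau+n_j$ for a center $\tau$ of some stage
$j$, and it is at most $\eta_j$. Moreover $k\ge\tau-L_j$, since otherwise
\begin{equation*}
\min E_l=s_{l-n_j}\ge s_k+(L_j-n_j)\Gamma_{j+1}\ge s_k+1=\max E_k.
\end{equation*}
So $k$ and $l$ lie in the window of $\tau$.

By Lemma~\ref{meas} again, the decrease in the second component is at most
\begin{equation*}
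(\rho_k\rho_l-\rho_{k+1}\rho_{l+1})\,|D_k\cap D_l|.
\end{equation*}
If this is positive, then $k+1$ or $l+1$ is a center $\tau$ of some stage $j$, and
$s_l-s_k<1$. Since $(L_j-1)\Gamma_{j+1}\ge1$, both $k$ and $l$ lie in the window
of $\tau$. Only one of $k+1,l+1$ is then a center, so the decrease is at most
$\sqrt2\,\eta_j$.

A window of stage $j$ contains at most $2L_j^2$ pairs, each with defect at most
$3\eta_j$. Thus (\ref{def}) follows from (\ref{par}).

\textbf{Step 5.} We define the rotations. Let $H_2$ have an orthonormal basis
$\{e_k\}_{k\in\mathbb N}$. For $k<l$ in the window of $\Lambda_i$, put
$\zeta_{kl}=\delta_{kl}/(\epsilon_iV_{kl})$. By (\ref{V}) and (\ref{def}),
$0\le\zeta_{kl}\le2^{-i}$. For $(a,b)\in\mathcal P_{kl}$, Lemma~\ref{angle}(ii)
allows us to choose $\psi\in[-\pi/2,\pi/2]$ with
\begin{equation*}
\sin\psi=\zeta_{kl}\,\frac{\mu_b-\mu_a}{g(\mu_a,\mu_b)}
\qquad(\psi=0\text{ if }\mu_a=\mu_b).
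\end{equation*}
Set $Qe_a=\cos\psi\,e_a+\sin\psi\,e_b$ and $Qe_b=-\sin\psi\,e_a+\cos\psi\,e_b$,
and let $Q$ fix the remaining basis vectors. The selected pairs are disjoint, so
$Q$ is an orthogonal operator on $H_2$. Put $e_k'=(1-\mu_k)e_k+\mu_kQe_k$. For
$(a,b)\in\mathcal P_{kl}$, direct computation gives
\begin{align*}
\langle e_a',e_b'\rangle&=(\mu_a-\mu_b)\sin\psi=-\zeta_{kl}h_{ab},\\
2-\|e_a'\|^2-\|e_b'\|^2&=2\big(\mu_a(1-\mu_a)+\mu_b(1-\mu_b)\big)(1-\cos\psi)\\
&\le2g(\mu_a,\mu_b)\sin^2\psi=2\zeta_{kl}^2h_{ab}.
\end{align*}
For all pairs $a<b$ that were not selected, $\langle e_a',e_b'\rangle=0$.

Let $\sigma_k=\epsilon_i$ for $k\in\Lambda_i$, and define the nonnegative numbers
\begin{equation*}
p_{ab}=-\sqrt{\sigma_a\sigma_b}\,\langle e_a',e_b'\rangle\quad(a<b),\qquad
\kappa_k=\sigma_k\big(1-\|e_k'\|^2\big).
\end{equation*}
The formulas above and (\ref{def}) show that
\begin{equation}
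\sum_{(a,b)\in\mathcal P_{kl}}p_{ab}=\delta_{kl},\qquad
\sum_{k\in\Lambda_i}\kappa_k\le2^{1-i}\epsilon_i. \label{pay}
\end{equation}
In particular, $\sum_k\kappa_k<\infty$.

\textbf{Step 6.} We define the orbit and the mappings. For $k<l$, let
$\nu_{kl}$ be given by
\begin{equation}
\nu_{0l}=0,\qquad\nu_{k+1,l+1}=\nu_{kl}+\delta_{kl}-p_{kl}, \label{nu}
\end{equation}
and set $\nu_{lk}=\nu_{kl}$. By Step~4 and (\ref{pay}), the array $\nu$ is a sum
of contributions, one from each pair $k_0<l_0$ lying in a window. This pair
contributes
\begin{equation*}
\sum\{p_{ab}:(a,b)\in\mathcal P_{k_0l_0},\ a\ge k_0+m\}\in[0,\delta_{k_0l_0}]
\end{equation*}
at the position $(k_0+m,l_0+m)$, $m\ge1$, and at its transpose, and nothing
elsewhere. Its nonzero entries have both indices in the block of $k_0$, and at
most two of them lie in any row. By (\ref{def}),
\begin{equation}
\nu_{kl}\ge0,\qquad\sum_{l\ne k}\nu_{kl}\le2\sigma_k. \label{row}
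\end{equation}

Put $R_k=3+3\sigma_k+\sum_{m\ge k}\kappa_m$. Then $R_k\to3$ and
$R_{k+1}\le R_k-\kappa_k$. Let $H_3$ have an orthonormal basis $\{\varphi_S\}$
indexed by the subsets $S\subset\mathbb N$ with one or two elements. By (a) and
(\ref{row}), we may define
\begin{equation*}
w_k=\sum_{l\ne k}\sqrt{\nu_{kl}}\,\varphi_{\{k,l\}}
+\Big(R_k-\|z_k\|^2-\sigma_k-\sum_{l\ne k}\nu_{kl}\Big)^{1/2}\varphi_{\{k\}}.
\end{equation*}
Then $\langle w_k,w_l\rangle=\nu_{kl}$ for $k\ne l$.

On $H=H_1\oplus H_2\oplus H_3$, let $A=0\oplus(I-Q)\oplus0$. Since $I-A$ is a
linear isometry, $\langle Ax,x\rangle=\frac12\|Ax\|^2$, so $A$ is
$\frac12$-inverse strongly monotone. Put
\begin{equation*}
\xi_k=(z_k,\sqrt{\sigma_k}\,e_k,w_k),\qquad
\xi_k'=(I-\mu_kA)\xi_k=(z_k,\sqrt{\sigma_k}\,e_k',w_k).
\end{equation*}
We have $\|\xi_{k+1}\|^2=R_{k+1}\le R_k-\kappa_k=\|\xi_k'\|^2$. For $k<l$,
(\ref{nu}) gives
\begin{align*}
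\langle\xi_k',\xi_l'\rangle&=\langle z_k,z_l\rangle-p_{kl}+\nu_{kl}\\
&\le\langle z_{k+1},z_{l+1}\rangle+\delta_{kl}-p_{kl}+\nu_{kl}
=\langle\xi_{k+1},\xi_{l+1}\rangle.
\end{align*}
Hence $\|\xi_{k+1}-\xi_{l+1}\|\le\|\xi_k'-\xi_l'\|$. The assignment $0\mapsto0$,
$\xi_k'\mapsto\xi_{k+1}$ is therefore well defined and nonexpansive. By
Lemma~\ref{kirsz} it extends to a nonexpansive $T:H\to H$. With $C=H$, we have
$0\in F$ and
\begin{equation*}
\xi_{k+1}=U_{\mu_k}\xi_k,\quad\forall k\ge0.
\end{equation*}
Identify $H_1$ with a subspace of $H$. Then
$\langle\xi_k,q\rangle=\langle z_k,q\rangle$ and
$\|\xi_k-z_k\|^2=R_k-\|z_k\|^2$. By (c), both $\|z_k\|^2$ and $\|z_{k+1}\|^2$ tend
to $3$ as $k\to\infty$ through $\bigcup_j\{m_j,m_j+1\}$, and
$\xi_{k+1}-\xi_k\to0$ along this set.

\textbf{Step 7.} We perturb the weights. The sequence $\bar x_n=\xi_{k(n)}$
satisfies (\ref{Z}) with the weights $\bar\alpha_n$. Put
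\begin{equation*}
\bar r_n=\|\bar x_n-U_{\lambda_n}\bar x_n\|=\|\xi_{k(n)}-\xi_{k(n)+1}\|.
\end{equation*}
Of any two consecutive elements of $\mathbb N$, at least one has the form $k(n)$.
Hence $\liminf_n\bar r_n=0$, and by (b) and (c) each of the relations
$\langle\bar x_n,q\rangle\ge1/2$ and $\langle\bar x_n,q\rangle=0$ holds infinitely
often.

Take $\alpha_n=1/2$ on an infinite set over which $\bar r_n$ has sum at most
$1/8$. Elsewhere take $\alpha_n\in(0,1)$ so close to $\bar\alpha_n$ that
$\sum_{n\in\mathbb N}|\alpha_n-\bar\alpha_n|\bar r_n\le1/8$. Let $\{x_n\}$ be
given by (\ref{Z}) with these weights and $x_0=\bar x_0$. By nonexpansiveness,
\begin{equation*}
\|x_{n+1}-\bar x_{n+1}\|\le\|x_n-\bar x_n\|+|\alpha_n-\bar\alpha_n|\bar r_n.
\end{equation*}
So $\|x_n-\bar x_n\|\le1/8$ for all $n$. Since $\|q\|=1$, we have
$\langle x_n,q\rangle\ge3/8$ infinitely often and $\langle x_n,q\rangle\le1/8$
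infinitely often. Thus $\{x_n\}$ has no weak limit.
\end{proof}

The three theorems give two characterizations. The first follows from
Theorems~\ref{T1} and~\ref{T2}, because (C3) then holds automatically.

\begin{corollary}\label{cor1}
Let $\{\alpha_n\}\subset[c,d]\subset(0,1)$ and $\{\lambda_n\}\subset[0,2\alpha]$.
This pair is admissible if and only if
$\sum_n\lambda_n(2\alpha-\lambda_n)=\infty$.
\end{corollary}

\begin{corollary}\label{cor2}
A sequence $\{\lambda_n\}\subset[0,2\alpha]$ forms an admissible pair with every
$\{\alpha_n\}\subset[0,1]$ such that $\sum_n\alpha_n(1-\alpha_n)=\infty$ if and
only if
\begin{equation*}
\sum_n\lambda_n(2\alpha-\lambda_n)=\infty\qquad\text{and}\qquad
\sum_n(\theta_{n+1}-\theta_n)^2<\infty.
\end{equation*}
When $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha)$, these two conditions reduce to
$\sum_n(\lambda_{n+1}-\lambda_n)^2<\infty$.
\end{corollary}

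\begin{proof}
Sufficiency is Theorem~\ref{T1} with $K=0$. Necessity follows from
Theorems~\ref{T2} and~\ref{T3}. On $[a,b]$, condition (C2) is automatic and the
correspondence between $\lambda_n$ and $\theta_n$ is bi-Lipschitz.
\end{proof}

\begin{remark}
By Lemma~\ref{angle}(iii), every sequence of step sizes of bounded variation
satisfies (Q). Thus $\lambda_n=\alpha/(n+1)$ and $\lambda_n=2\alpha-\alpha/(n+1)$
have the property in Corollary~\ref{cor2}. For $s>0$, the sequence
\begin{equation*}
\lambda_n=\alpha\big(1+(-1)^n(n+2)^{-s}\big)
\end{equation*}
has that property exactly when $s>1/2$, whereas it has bounded variation only when
$s>1$. In particular, (C1) together with $\lambda_n\to\alpha$ does not guarantee
weak convergence. The sequence $\lambda_n=\alpha(2+(-1)^n)/(n+2)$ satisfies (C2)
and has square summable increments, but violates (Q). So the angles $\theta_n$
cannot in general be replaced by the step sizes themselves.
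\end{remark}

\begin{remark}
We do not claim that (C3) is necessary for each individual admissible pair. The
necessity of (Q) in Corollary~\ref{cor2} concerns step sizes that are to work with
all weights satisfying (C1).
\end{remark}

\section{Applications}

Theorem~\ref{T1} also enlarges the range of parameters in the applications
considered in \cite[Section 4]{kaoz}. For a maximal monotone $B:H\to2^H$ and
$r>0$, the resolvent $J_r^B=(I+rB)^{-1}$ is a nonexpansive self-mapping of $H$
with fixed point set $B^{-1}0$; see \cite{baco}.

\begin{theorem}
Let $A:H\to H$ be $\alpha$-inverse strongly monotone and $B:H\to2^H$ be maximal
monotone, with $Z=A^{-1}0\cap B^{-1}0\ne\emptyset$. Let
$\{\alpha_n\}\subset[0,1]$ and $\{\lambda_n\}\subset[0,2\alpha]$ satisfy
\textup{(C1)--(C3)}. For $x_0\in H$, define
\begin{equation*}
\left\{
\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)J_r^B(x_n-\lambda_nAx_n),\\
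x_{n+1}=J_r^B(y_n-\lambda_nAy_n),\quad\forall n\ge0.
\end{array}
\right.
\end{equation*}
Then $\{x_n\}$ converges weakly to $p=\lim_nP_Zx_n\in Z$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{T1} with $C=H$ and $T=J_r^B$. In this case $\Omega=A^{-1}0$.
\end{proof}

For $0\le k<1$, a mapping $S:C\to C$ is $k$-strictly pseudocontractive if
\begin{equation*}
\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.
\end{equation*}
Expanding the left side shows that this holds precisely when $I-S$ is
$\frac{1-k}2$-inverse strongly monotone.

\begin{theorem}
Let $0\le k<1$ and $\lambda_n=(1-k)\sin^2\theta_n$ with $\theta_n\in[0,\pi/2]$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_n\lambda_n(1-k-\lambda_n)=\infty$ and
$\sum_n(\theta_{n+1}-\theta_n)^2<\infty$.
\item[(ii)] For all $H$ and $C$, every nonexpansive $T:C\to C$ and $k$-strictly
pseudocontractive $S:C\to C$ with $F(T)\cap F(S)\ne\emptyset$, every $x_0\in C$,
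and every $\{\alpha_n\}\subset[0,1]$ satisfying \textup{(C1)}, the sequence
\begin{equation*}
\left\{
\begin{array}{l}
y_n=\alpha_nx_n+(1-\alpha_n)T\big((1-\lambda_n)x_n+\lambda_nSx_n\big),\\
x_{n+1}=T\big((1-\lambda_n)y_n+\lambda_nSy_n\big),\quad\forall n\ge0,
\end{array}
\right.
\end{equation*}
converges weakly to a point of $F(T)\cap F(S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=I-S$ and $2\alpha=1-k$. By convexity,
$(I-\lambda_nA)x=(1-\lambda_n)x+\lambda_nSx\in C$ for $x\in C$, so the iteration
is (\ref{Z}). Clearly $F(S)\subset\Omega$, and taking $y=Sx$ in the variational
inequality gives the reverse inclusion. Hence (i) implies (ii) by
Theorem~\ref{T1}. The examples in Theorems~\ref{T2} and~\ref{T3} have $C=H$, so
they are of the present form with $S=I-A$. Thus (ii) implies (i).
\end{proof}

\end{document}
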